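# Feint Decomposition for Multi-player Perimeter-Defense Games: An Exact Condition for Perfect Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers equal-speed defenders that move on a closed curve, observe a team of intruders, and capture at most one intruder each. Existing decompositions into local games determine the outcome only for special configurations around a convex target. We give a necessary and sufficient condition for perfect defense, i.e., for holding the score to zero. It applies to all team sizes and initial configurations, any rectifiable perimeter, and arbitrary uncoupled intruder dynamics. The condition sums the results of single-intruder problems, and it yields a strategy for whichever team wins.

We then assume that each intruder alone could be stopped by one well-placed defender, as holds for a convex target and intruders no faster than the defenders. If the defenders also outnumber the intruders by a fixed ratio, we prove that a bounded number of feints decides whether perfect defense is possible. For polygonal targets and first-order intruders, this gives a polynomial-time algorithm, in the real-number model, that decides perfect defense exactly and approximates the score within a factor depending only on the ratio.

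## I. Introduction

A team of robots guarding a boundary needs to know whether it can stop every intruder it faces. This question is a multi-player form of the target-guarding problem of Isaacs [1]. Its state space grows with both teams, which rules out a direct numerical solution.

The usual remedy is to combine solutions of small games. Chen, Zhou and Tomlin [2] assign defenders to intruders by maximum matching. For defenders confined to a convex perimeter, Shishika and Kumar [3], [4] solved the one vs. one and two vs. one games and introduced a decomposition into local games. Shishika, Paulos and Kumar [5] turned this decomposition into a polynomial-time defense and proved it optimal for a class of initial configurations. Their paper is our starting point.

Other exact results concern a single intruder. Abel et al. [6] solve a related escape game for several specific shapes, and give approximation algorithms and hardness results for more players. Otte and Groß [7] treat one fast attacker that starts at the boundary, against optimally placed defenders. To our knowledge, no published condition decides perfect defense between two teams from an arbitrary configuration.

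Local games cannot supply such a condition, because they describe attacks that are chosen in advance. Intruders can also advance, watch the defenders commit, and only then choose a side. In Section VIII, 39 intruders score at least 19 against 40 defenders on a circle, although the local-game bound is zero.

This paper identifies a family of such feints and shows that the intruders need nothing else in order to score. The contributions are:

1. an exact condition for perfect defense by equal-speed defenders, with no restriction on the shape of the perimeter or on each intruder's dynamics (Theorems 1 and 2);
2. a bound on the number of feints that depends only on the ratio of the team sizes, when the defenders are more numerous and each intruder can be stopped by one defender (Theorem 3); and
3. under those assumptions and for a fixed ratio, constant-factor bounds on the score, together with a polynomial-time algorithm for polygons and first-order intruders (Theorems 4 and 5).

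We do not determine the exact score when it is positive.

Section II states the problem, and Section III recalls earlier results. Sections IV and V construct the strategies of the two teams. Section VI bounds the number of feints. Section VII treats the score and its computation, and Section VIII gives an example.

## II. Problem Statement

The target $\mathcal T$ is bounded by a simple closed curve of length $L$. Let $\gamma:\mathbb R\to\partial\mathcal T$ be its $L$-periodic arc-length parameterization.

The $N_D$ defenders move on the perimeter with speed at most $1$. We unroll the perimeter onto $\mathbb R$, so that each defender has one *copy* per lap. The initial positions of the copies are
$$\cdots\le s_i\le s_{i+1}\le\cdots,\qquad s_{i+N_D}=s_i+L .$$
Write $n_D(\alpha,\beta)=\#\{i:\alpha<s_i<\beta\}$. An interval $I$ is said to have $\lambda(I)=\lceil |I|/L\rceil$ *laps*.

Intruder $a\in\{1,\dots,N_A\}$ chooses its trajectory from a nonempty set $\Omega_a$ of continuous paths on $[0,\infty)$ with a common initial point. The sets $\Omega_a$ are arbitrary, so they can encode different speeds, inertia or obstacles. The choice of one intruder does not constrain the others. An intruder *arrives* when it first touches the perimeter, and its trajectory is constant afterwards.

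An arriving intruder is captured if an unconsumed defender is at the same point, and that defender is then consumed. Simultaneous arrivals require distinct defenders. For bookkeeping, a consumed defender stays where it made its capture. The score $Q$ is the number of arrivals that are not captured.

A defender strategy maps joint intruder trajectories to defender trajectories without anticipation: inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$. Let $Q^*$ be the least score that such a strategy guarantees. Our intruder strategies make decisions at finitely many times, so their play against any defender strategy is well defined.

**Problem.** *For which initial configurations is $Q^*=0$, and how should the winning team play?*

Sections VI and VII also use the following assumption.

**Assumption S.** Each intruder, if it were alone, could be prevented from scoring by one defender with a suitable initial position.

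**Property 1.** *Assumption S holds if $\mathcal T$ is convex and the intruders start outside it with speeds at most $1$.*

Indeed, the nearest-point projection onto a convex set is 1-Lipschitz, so a defender can stay at the projection of the intruder. Assumption S therefore covers the model of [5].

## III. Background

### A. Local Games

An intruder beats two defenders starting at $\alpha<\beta$ if it can arrive at some $\gamma(p)$, $p\in(\alpha,\beta)$, before time
$$\min\{p-\alpha,\ \beta-p\}.\tag{1}$$
The local game score of [3], [5] is the number of such intruders minus the number of defenders inside the arc. The best total over disjoint local games is a lower bound $Q_{\rm LG}$ on the score. The defense in [5] attains this bound provided that, after $Q_{\rm LG}$ intruders are discarded, certain auxiliary scores $\hat q_k$ are all at most one.

### B. Ranking and Extension

Our defense uses two classical ideas. Mirsky [8] partitions an ordered set into antichains by ranking each element according to the longest chain below it. McShane [9] extends a real 1-Lipschitz function $f$ from a subset of a metric space by the formula $\inf_{e'}\{f(e')+d(\cdot,e')\}$.

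Covering known space-time requests by chains is a standard device in vehicle routing. Here the requests depend on an opponent, and we order the requests of all possible plays at once. Related tractability results for discrete guards on trees were obtained through linear programming in [10].

## IV. Feint Decomposition

### A. Profiles and Plans

The graph of (1) has a single peak. We allow several.

**Definition 1.** A *profile* is given by positions $c_0<\dots<c_K$ and times $m_0,\dots,m_K\ge0$, where $m_0=m_K=0$ and $|m_k-m_{k-1}|<c_k-c_{k-1}$. It is the function
$$h(p)=\min\{m_{k-1}+p-c_{k-1},\ m_k+c_k-p\},\qquad p\in[c_{k-1},c_k].$$
We call $(c_0,c_K)$ its *base*, $[c_{k-1},c_k]$ its $k$th *peak*, and $c_1,\dots,c_{K-1}$ its *notches*. The base may have several laps.

**Definition 2.** A *plan* of intruder $a$ for $h$ is a list $\omega^1,\dots,\omega^K\in\Omega_a$ in which $\omega^k$ and $\omega^{k+1}$ agree on $[0,m_k]$. A point $p$ of the $k$th peak is a *hit* if $\omega^k$ arrives at $\gamma(p)$ strictly before time $h(p)$.

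At a notch, the two adjacent peaks give the same notion of a hit. Each notch represents a feint: the choice between its two sides stays open until time $m_k$.

Let $\mu_a(h)$ be the largest number of hits of a plan of intruder $a$. Define
$$H(h)=\sum_a\mu_a(h),\qquad q(h)=H(h)-n_D(c_0,c_K).$$
We call $q(h)$ the *surplus*. Computing $\mu_a(h)$ involves one intruder and no defender.

**Property 2.**

*(a) Moving an end of the base outward does not decrease any $\mu_a$.*

*(b) Neither does moving it inward by a sufficiently small amount.*

*(c) Joining profiles $h_1,h_2$ with bases $(\alpha,c)$ and $(c,\beta)$ by a notch of height zero gives a profile with $H\ge H(h_1)+H(h_2)$.*

Parts (a) and (c) follow by reusing the plans. Part (b) holds because a plan has finitely many hits, each defined by a strict inequality.

**Lemma 1.** *Let $\sigma^1,\dots,\sigma^K$ be real 1-Lipschitz functions of time with $\sigma^k(m_k)=\sigma^{k+1}(m_k)$. On the $k$th peak put $\phi(y)=y-\sigma^k(h(y))$. Then $\phi$ is nondecreasing.*

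*Suppose also that, for each peak $k$ containing a point $p$, the function $\sigma^k$ equals $p$ from some time $t_0<h(p)$ onward. Then $\phi(p)=0$, with $\phi<0$ to the left of $p$ and $\phi>0$ to the right.*

*Proof.* The subtracted term is 1-Lipschitz on each peak and continuous at the notches. Under the second hypothesis, $\phi(y)=y-p$ near $p$. ∎

### B. Intrusion Strategy

**Theorem 1.** *Suppose a profile has surplus $q>0$ and $K$ peaks, each of at most $\ell$ laps. Then the intruders can score at least $q/(K\ell)$ against every defender strategy. In particular, $Q^*\ge1$.*

*Proof.* By Property 2(b), we may assume that no copy starts at $c_K$. Fix an optimal plan for each intruder, and let $\omega^k$ denote the joint trajectory for peak $k$. Let $H_k$ count the pairs (intruder, hit) whose hit lies in $(c_{k-1},c_k]$.

In terms of the actual motions $s_i(t)$ of the copies, define
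$$S_k=\{i:s_i(m_k)\le c_k\},\qquad b_k=H_1+\dots+H_k-|S_k\setminus S_0| .$$
Lemma 1, with every $\sigma^k$ equal to $s_i(\cdot)$, gives $S_0\subseteq\dots\subseteq S_K$. We have $b_0=0$ and $b_K\ge q$, and $b_k$ is known at time $m_k$. The intruders play as follows.

> **Algorithm 1 (Feinting attack)**
> 1. Set $(l,r)=(0,K)$.
> 2. While $r-l>1$, choose $k$ with $l<k<r$ and least $m_k$, and follow $\omega^k$ until time $m_k$. If $b_k\le kq/K$, set $l=k$. Otherwise set $r=k$.
> 3. Follow $\omega^r$.

At each step, $\omega^{l+1},\dots,\omega^r$ agree up to the chosen time, so the algorithm is feasible. It maintains $b_l\le lq/K$ and $b_r\ge rq/K$. The resulting play is therefore a trajectory $\omega^r$ with $b_r-b_{r-1}\ge q/K$.

Consider a pair counted by $H_r$ whose intruder is captured. One copy of the captor stays at the hit, and by Lemma 1 this copy belongs to $S_r\setminus S_{r-1}$. Distinct pairs give distinct copies. Hence at least
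$$H_r-|S_r\setminus S_{r-1}|=b_r-b_{r-1}$$
pairs belong to intruders that score. The hits of one intruder in $(c_{r-1},c_r]$ are congruent modulo $L$, so there are at most $\ell$ of them. ∎

It remains to ask whether the defenders can win whenever no profile has positive surplus.

## V. The Rank Defense Policy

### A. Ordering the Demands

A *node* is a pair $e=(\omega,t)$ of a joint intruder trajectory and a time. Let $\tau(\omega,\omega')$ be the supremum of the times up to which $\omega$ and $\omega'$ agree. For $e'=(\omega',t')$, put
$$g(e,e')=\min\{t,t',\tau(\omega,\omega')\},\qquad d(e,e')=t+t'-2g(e,e').$$
Thus $d$ is the distance in the tree of possible histories. Of the numbers $g(e,e')$ and $g(e',e'')$, the smaller is at most $g(e,e'')$ and the larger is at most $t'$. This proves the triangle inequality for $d$. Let $o$ be any node with $t=0$.

On pairs consisting of a node and a real number, define
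$$(e,p)\prec(e',p')\iff p'-p>d(e,e').$$
By the triangle inequality, this is a strict partial order.

The *weight* $w(z)$ of $z=((\omega,t),p)$ is the number of intruders that have arrived at $\gamma(p)$ by time $t$ under $\omega$. We call $z$ a *demand* if $w(z)\ge1$.

**Lemma 2.** *If demands satisfy $(o,\alpha)\prec z_1\prec\dots\prec z_K\prec(o,\beta)$, then some profile with base $(\alpha,\beta)$ has $H\ge\sum_kw(z_k)$.*

*Proof.* Write $z_k=(e_k,p_k)$ and $e_k=(\omega^k,t_k)$. Set $c_0=\alpha$ and $c_K=\beta$. For $0<k<K$, let $m_k=g(e_k,e_{k+1})$ and choose $c_k$ with
$$p_k+t_k-m_k<c_k<p_{k+1}-t_{k+1}+m_k .$$
This is possible because $z_k\prec z_{k+1}$. For every $k$ we now have
$$p_k-c_{k-1}>t_k-m_{k-1}\ge0,\qquad c_k-p_k>t_k-m_k\ge0 .$$
Adding these inequalities gives $c_k-c_{k-1}>|m_k-m_{k-1}|$, so the data define a profile. They also give $h(p_k)>t_k$. The trajectories $\omega^k$ supply a plan for each intruder, and $p_k$ is a hit for at least $w(z_k)$ intruders. ∎

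The next lemma accounts for the consumption of defenders. A *track* is a nonanticipative motion on the perimeter with speed at most $1$, defined for all time. A family of tracks is *covering* if, at all times, each point carries at least as many tracks as there are intruders that have arrived at it.

**Lemma 3.** *Suppose a covering family consists of $N_D$ tracks that start at the defenders' positions and $r$ further tracks. Then $Q^*\le r$.*

The proof, a relabeling argument, is in the Appendix.

### B. Performance Guarantee

For $k\ge1$, let $G_k(\alpha)$ be the infimum of those $\beta$ for which some profile with base $(\alpha,\beta)$ has $H\ge k$. It depends only on the intruders.

**Theorem 2.** *In the game of Section II, the following are equivalent:*

1. *$Q^*=0$;*
2. *$q(h)\le0$ for every profile $h$;*
3. *$s_j\le G_{j-i}(s_i)$ for all integers $i<j$.*

*Proof.* Theorem 1 shows that condition 1 implies condition 2.

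Assume condition 2. Define the *rank* of a demand by
$$R(z)=\max\Big\{i+\sum_{k=1}^Kw(z_k):\ (o,s_i)\prec z_1\prec\dots\prec z_K=z\Big\},$$
where $i$, $K$ and the demands $z_k$ vary. The set is nonempty because $s_i\to-\infty$.

Suppose $z\prec(o,s_j)$, which holds for all large $j$. By Lemma 2 and condition 2, every chain in the definition has total weight at most $n_D(s_i,s_j)\le j-i-1$. The maximum therefore exists, and
$$z\prec(o,s_j)\ \Rightarrow\ R(z)<j.\tag{2}$$
Directly from the definition,
$$(o,s_j)\prec z\ \Rightarrow\ R(z)-w(z)\ge j,\qquad z\prec z'\ \Rightarrow\ R(z')-w(z')\ge R(z).\tag{3}$$

Make copy $j$ responsible for the set
$$C_j=\{(o,s_j)\}\cup\{\text{demands }z:\ R(z)-w(z)<j\le R(z)\}.$$
By (2) and (3), no two elements of $C_j$ are comparable. That is, $|p-p'|\le d(e,e')$ for all $(e,p),(e',p')\in C_j$. Consequently
$$\sigma_j(e)=\inf_{(e',p')\in C_j}\{p'+d(e,e')\}\tag{4}$$
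is finite and 1-Lipschitz for $d$, and $\sigma_j(e)=p$ whenever $(e,p)\in C_j$.

Along a single trajectory, $d$ is elapsed time, so $\sigma_j$ obeys the speed limit. Nodes with the same history have distance zero, so $\sigma_j$ is nonanticipative. It starts at $s_j$.

Shifting a demand by $L$ increases its rank by $N_D$. Hence $\sigma_{j+N_D}=\sigma_j+L$, and (4) defines $N_D$ tracks on the perimeter. A demand $z$ belongs to $w(z)$ of the sets $C_j$. The corresponding copies are at the same real position, so they belong to different tracks. The family is thus covering, and Lemma 3 gives condition 1.

Finally, if $G_{j-i}(s_i)<s_j$, Property 2(a) gives a profile on $(s_i,s_j)$ with $H\ge j-i$, and its surplus is positive. Conversely, take a profile with positive surplus. Let $i$ be the largest index with $s_i\le c_0$, and $j$ the smallest with $s_j\ge c_K$. Then $H\ge j-i$, and Property 2(a),(b) gives $G_{j-i}(s_i)<s_j$. ∎

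Condition 3 shows that the winning region of the whole defender team is described by constraints on pairs of defenders.

### C. Minimum Team Size

**Corollary 1.** *Let $\theta$ be the supremum of $H(h)/n$ over integers $n\ge1$ and profiles with base $(0,nL)$. A team of $N\ge1$ defenders has an initial placement with $Q^*=0$ if and only if $N\ge\theta$.*

*Proof.* Necessity follows from Theorem 2 and $n_D(0,nL)\le nN$.

Let $N\ge\theta$. Define $F(y)$ as the maximum of $kN+H(h)$ over integers $k$ and profiles with base $(kL,y)$. These values are at most $k'N$ whenever $k'L\ge y$, so $F$ is finite. It is integer-valued and nondecreasing, and $F(y+L)=F(y)+N$. Place defenders at its jumps, with multiplicity.

Given any profile, shrink its base $(\alpha,\beta)$ slightly at both ends to $(\alpha',\beta')$. Property 2 gives
$$H(h)\le F(\beta')-F(\alpha')\le n_D(\alpha,\beta),$$
so Theorem 2 applies. ∎

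## VI. Reduction to Few Feints

Theorem 2 involves profiles with arbitrarily many notches, and different intruders may benefit from different notches. We now show that, under Assumption S, a bounded number of notches serves all intruders at once.

### A. One Hit per Lap

An open subinterval $I$ of the base is *level*, with height $m$, if $h=m$ at both ends and $h\ge m$ on $I$. The base itself is level.

**Lemma 4.** *Under Assumption S, a plan has at most $\lambda(I)$ hits in a level interval $I$.*

*Proof.* Let $\sigma^k$ be the response to $\omega^k$ of one fixed copy of the defender in Assumption S. The trajectories whose peaks meet $I$ agree up to its height $m$. Their responses therefore have a common value $x$ at time $m$.

For a hit $p\in I$, some translate $\sigma^k+jL$ stays at $p$ from the arrival onward. Apply Lemma 1 to the responses translated by $jL$. It shows that $p$ is the only zero of $\phi$, so different hits give different $j$. The signs of $\phi$ at the ends of $I$ show that $x+jL\in I$. At most $\lambda(I)$ integers $j$ have this property. ∎

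### B. Deleting a Notch

Suppose a level interval contains a notch. Choose a lowest notch $c$ in it, and move both ends inward along the outer slopes until they reach height $h(c)$. The resulting *trimmed* interval $I$ contains the same notches, and $c$ *splits* it into two level intervals.

We call this a *side split* if one part $P$ contains no notch and the other part $Z$ has $\lambda(Z)=\lambda(I)$. In that case
$$|Z|>(\lambda(I)-1)L,\qquad |P|<L.$$
The first $\lambda(I)-1$ translates of $P$ by multiples of $L$ in the direction of $Z$ therefore lie in $Z$. The side split is *blocked* if one of these translates contains a notch.

**Lemma 5.** *Under Assumption S, deleting the notch of an unblocked side split does not decrease any $\mu_a$.*

*Proof.* By symmetry, suppose $P$ lies to the left of the notch $c=c_k$. Put $m=m_k$. Then $P$ is the part of the $k$th peak on which $h>m$, and $m_{k-1}\le m$. Deleting $(c_k,m_k)$ gives a valid profile $h'\ge h$.

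Take an optimal plan of intruder $a$. We first arrange that either it has no hit in $P$, or $\omega^k=\omega^{k+1}$.

Suppose $p\in P$ is a hit. Replace by $\omega^k$ every trajectory whose peak meets $I$. These trajectories agree up to time $m$, and $h\le m$ on the parts of their peaks outside $I$. The result is thus a plan with the same hits outside $I$.

For $1\le j<\lambda(I)$, the interval $P+jL$ has no notch, and $h\ge m$ at its ends. From $p+jL$, the graph of $h$ descends at unit rate all the way to one of these ends. Hence
$$h(p+jL)\ge m+\operatorname{dist}(p,\partial P)=h(p).$$
The new plan therefore has the $\lambda(I)$ hits $p,p+L,\dots$ in $I$. By Lemma 4, the old plan had no more.

Now discard $\omega^k$ and use $\omega^{k+1}$ on the merged peak. Since $m_{k-1}\le m$, this is a plan for $h'$. A hit in the old $k$th peak but outside $P$ comes from an arrival before time $m$, which $\omega^{k+1}$ shares. A hit in $P$ occurs only when $\omega^k=\omega^{k+1}$. All hits are thus preserved. ∎

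### C. Number of Remaining Notches

**Theorem 3.** *Suppose Assumption S holds.*

*(a) A profile whose base has at most $n$ laps can be replaced by one with the same base, at most $4^{n-1}$ peaks, and no smaller $\mu_a$ for any $a$.*

*(b) If $N_A<N_D$, every profile with positive surplus has a base of at most*
$$n^*=\left\lceil\frac{N_A}{N_D-N_A}\right\rceil$$
*laps. Hence $Q^*=0$ if and only if no profile with at most $n^*$ laps and $4^{n^*-1}$ peaks has positive surplus.*

*Proof.* (a) Apply Lemma 5 until every side split is blocked. We prove by induction that a level interval with at most $n$ laps then contains at most $f_n=4^{n-1}-1$ notches.

Let $n=1$. If there were a notch, repeated splitting would give a level interval with exactly one notch. Its split is a side split with no translates, so it is unblocked. This is a contradiction.

Let $n\ge2$, and let $I$ be level with at most $n$ laps. Start with $J=I$. While $J$ contains a notch, its trimmed interval has $n$ laps, and its split is a side split $(P,Z)$, replace $J$ by $Z$.

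The final $J$ contains at most $2f_{n-1}+1$ notches. This is clear if it has none, or if its trimmed interval has fewer than $n$ laps. Otherwise its split is not a side split, and we claim that both parts have fewer than $n$ laps. If one part had $n$ laps, the other would be shorter than $L$. It would then have no notch, by the case $n=1$, and the split would be a side split. The induction hypothesis now applies to both parts.

Suppose that $r\ge1$ replacements were made. Exactly $r$ notches of $I$ lie outside $J$, and the discarded parts $P_1,\dots,P_r$ are disjoint subsets of $I\setminus J$. Moreover,
$$(n-1)L<|J|\le|I|\le nL.$$
Two points of $I\setminus J$ on the same side of $J$ differ by less than $L$. Two points on opposite sides differ by an amount strictly between $(n-1)L$ and $nL$. Thus no two distinct points of $I\setminus J$ are congruent modulo $L$.

Since every side split is blocked, each $P_i$ has a nonzero translate in $I$ that contains a notch. By the preceding observation, this notch lies in $J$, and different $P_i$ give different notches. Therefore $r$ is at most the number of notches in $J$. In total, $I$ has at most $2(2f_{n-1}+1)\le f_n$ notches.

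(b) A base with $n$ laps contains at least $(n-1)N_D$ copies, while Lemma 4 gives $H\le nN_A$. Positive surplus requires $n<1+N_A/(N_D-N_A)$, that is, $n\le n^*$. The last claim follows from (a) and Theorem 2. ∎

If $N_D\ge(1+\varepsilon)N_A$, then $n^*\le\lceil1/\varepsilon\rceil$, whatever the sizes of the teams.

## VII. Score Bounds and Computation

### A. Guaranteed Score

Let $q_{\max}=\max\{0,\sup_hq(h)\}$. Let $Q_0\ge0$ be the largest total surplus of a family of one-peak profiles with disjoint bases in $(0,L)$. This is a version of the local-game bound for the perimeter cut at $\gamma(0)$.

**Theorem 4.** *Suppose Assumption S holds and $N_A<N_D$. With $C=n^*4^{n^*-1}$,*
$$\max\{Q_0,\ q_{\max}/C\}\ \le\ Q^*\ \le\ Q_0+q_{\max}.$$
*In particular, $Q_0+q_{\max}$ lies between $Q^*$ and $(1+C)Q^*$.*

*Proof.* Theorems 1 and 3 give $Q^*\ge q_{\max}/C$.

Take a family attaining $Q_0$. Its profiles can be joined, after filling the gaps, into a profile with base $(0,L)$. By Lemma 4, each intruder can have a hit in at most one member of the family. Let every intruder that has such a hit go to it. By (1), it can be captured only by a defender starting in the same base. Hence $Q^*\ge Q_0$.

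For the upper bound, let $E(y)$ be defined like $Q_0$, but with bases in $(0,y)$, for $0\le y\le L$. Add fictitious defenders at the jumps of $E$ in $(0,L)$, with multiplicity. There are at most $Q_0$ of them. Add $q_{\max}$ more at $\gamma(0)$.

Any base that contains a multiple of $L$ now has surplus at most zero. Any other base can be translated into $(0,L)$, and Theorem 3(a) lets us assume that the profile has one peak. Shrink the base slightly to $(\alpha',\beta')$. The original surplus is at most $E(\beta')-E(\alpha')$, which is at most the number of fictitious defenders in the original base.

The enlarged team thus satisfies condition 2 of Theorem 2. Apply Lemma 3 to the covering family (4). ∎

### B. Polynomial-Time Algorithm

We count operations on real numbers at unit cost. The operations are arithmetic, comparisons, and taking roots of polynomials of bounded degree.

**Theorem 5.** *Fix $\varepsilon>0$. Let $\mathcal T$ be a simple polygon with $V$ vertices, and let the intruders move outside it with first-order dynamics and speed bounds $\nu_a$. Suppose Assumption S holds and $N_D\ge(1+\varepsilon)N_A$. Then $q_{\max}$ and $Q_0$ can be computed in time polynomial in $N_D+V$. In that time one can therefore decide whether $Q^*=0$, and approximate $Q^*$ within a factor depending only on $\varepsilon$.*

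*Proof.* Let $W(\alpha,\beta)$ be the largest $H(h)$ over profiles with base $(\alpha,\beta)$. The Appendix shows that, for a given $\alpha$, the step function $\beta\mapsto W(\alpha,\beta)$ on $(\alpha,\alpha+n^*L]$ can be computed in polynomial time.

Enlarging a base until both ends are at copies does not decrease its surplus. By Theorem 3(b), $q_{\max}$ is thus the maximum of zero and the numbers
$$W(s_i,s_j)-n_D(s_i,s_j),\qquad 1\le i\le N_D,\quad 0<s_j-s_i\le n^*L .$$
There are $O(n^*N_D^2)$ of them.

For $Q_0$, mark the points $0$, $L$ and $s_i$. If the closed gap between two consecutive bases contains no marked point, merge them. Property 2 and Theorem 3(a) show that this loses no surplus. Then enlarge each base to the nearest marked points. The bases stay disjoint, so $Q_0$ is the value of a weighted interval-scheduling problem on $O(N_D^2)$ intervals. ∎

### C. Sampled Feedback

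Policy (4) depends on the history of play. It has a state-feedback counterpart with sampling period $\delta$. Let $G'_k$ denote $G_k$ evaluated at the newly sampled intruder positions, with $G'_0(\alpha)=\alpha$. Intruders that arrived during the last period are treated as starting on the perimeter.

> **Algorithm 2 (Sampled defense)**
> 1. Update the reference positions by $s'_j=\min_{i\le j}G'_{j-i}(s_i+\delta)$.
> 2. Remove each arrived intruder, together with one reference position at its arrival point.

**Corollary 2.** *In the setting of Theorem 5, suppose $Q^*=0$. Each step of Algorithm 2 takes polynomial time, moves each reference position by at most $\delta$, and preserves the conditions of Theorem 2. If the defenders follow the references one period late, each arrival is met by its own defender with delay at most $2\delta$.*

*Proof.* Assumption S persists during play. A term smaller than $s_j+\delta$ gives a positive surplus on $(s_i+\delta,s_j+\delta)$ for the positions $s+\delta$. By Theorem 3(b), only indices with $s_j-s_i\le n^*L$ matter. The minimum is therefore attained, and it can be computed from $W$. The new positions are ordered and periodic.

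Clearly $s'_j\le s_j+\delta$. If $s'_j<s_j-\delta$, then for some $i<j$ a profile for the new state has base $(s_i+\delta,s_j-\delta)$ and $H\ge j-i$. Raise it by $\delta$, extend its outer slopes to height zero, and prefix its plans with the observed motion. This gives a positive surplus for the old state, a contradiction.

Property 2 implies $G'_{k+l}(\alpha)\le G'_l(G'_k(\alpha))$ whenever $G'_k(\alpha)$ is finite. If $i$ attains the minimum for $s'_j$, then for $k>j$,
$$G'_{k-j}(s'_j)\ge G'_{k-i}(s_i+\delta)\ge s'_k .$$
By Theorem 2, the new state admits a perfect defense. The arrived intruders are therefore covered, and perfect defense remains possible after their removal. Removal does not increase $n^*$.

An arrival is sampled within one period, and the resulting reference is reached one period later. ∎

## VIII. Illustrative Example

Let $\gamma(p)=(\cos p,\sin p)$. Place all defenders at $\gamma(\pi)$, and place $N_A<N_D$ unit-speed intruders at $(4.2,0)$.

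A defender can reach any point of the perimeter within time $\pi$, whereas an intruder needs at least $3.2$. No intruder therefore beats a pair of defenders in the sense of (1). The local games of [5] that are bounded by a single defender contain $N_D-1\ge N_A$ defenders. Thus $Q_{\rm LG}=0$.

Now take $(c_0,c_1,c_2)=(-\pi,\pi,3\pi)$ and $m_1=1$. Each intruder moves to $(3.2,0)$ and then straight to either $\gamma(1/2)$ or $\gamma(-1/2)$. Both points are visible, since $3.2\cos(1/2)>1$. The arrival time is
$$1+\sqrt{11.24-6.4\cos(1/2)}<3.38<\pi+\tfrac12=h(\tfrac12)=h(2\pi-\tfrac12).$$
Each intruder has two hits, so $q(h)\ge2N_A-N_D$. Theorem 1 gives
$$Q^*\ge N_A-N_D/2 .$$
For $N_D=40$ and $N_A=39$, a single feint guarantees a score of at least 19. The timing inequalities are strict, so the example persists when the players start at distinct nearby points.

## IX. Conclusion

Equal-speed defenders on a closed curve can stop every intruder exactly when no profile has positive surplus. For each profile, the intruders contribute independently. If one defender suffices against each intruder alone, and the defenders are more numerous by a fixed ratio, then boundedly many feints suffice. For polygons and first-order intruders, this makes the condition decidable in polynomial time.

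The exponent of the algorithm grows rapidly as the ratio approaches one, and we have not tried to make it practical. Questions not settled here include the exact value of a positive score, the best bound in Theorem 3, and the case of defenders with unequal speeds.

## Appendix

### A. Proof of Lemma 3

Give each of the $r$ additional tracks a fictitious defender. We keep the unconsumed defenders, real and fictitious, on the multiset obtained from the track positions by subtracting the positions of the arrived intruders. The covering property makes this subtraction possible.

Between arrivals the subtracted multiset is constant, so the difference moves continuously. Unroll it onto $\mathbb R$ and list its elements in nondecreasing order by continuous functions of time. The list at the start of the time interval determines these functions uniquely, so they are nonanticipative. Each is a continuous selection from locally finitely many 1-Lipschitz functions, and is therefore 1-Lipschitz. The defenders can thus follow them.

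When $k$ intruders arrive at a point, the covering property puts at least $k$ unconsumed defenders there. Consume $k$ of them, real ones first. Every intruder that scores consumes a fictitious defender, so at most $r$ intruders score. ∎

### B. Computation of $W$

We use the following form of cylindrical algebraic decomposition [11], [12]. For a fixed number of real variables and bounded degrees, two tasks take time polynomial in the size of the input:

- eliminating the quantifiers from a formula built from polynomial inequalities;
- partitioning the space into cells on which given polynomials have constant sign, with a sample point of each cell and its projection onto the first coordinate.

**Reachability.** Let $X$ be the closed exterior of the polygon, and let $d_X$ be its shortest-path distance. An intruder at $x$ can be at $y\in X$ after time $\Delta\ge0$ exactly when one of the following holds:

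- $y=x$;
- $x\notin\mathcal T$ and $d_X(x,y)<\nu_a\Delta$;
- $x\notin\mathcal T$, the segment $[x,y)$ misses $\mathcal T$, and $|x-y|\le\nu_a\Delta$.

In the second case, a shortest path can be pushed slightly off the boundary, so that it does not arrive early. If instead $d_X(x,y)=\nu_a\Delta$, an admissible path must be shortest and must avoid $\mathcal T$ until its end. It is then straight, which is the third case.

A shortest path in $X$ bends only at vertices. Precompute the distances between vertices, and enumerate the first and last vertex of the path. Reachability then becomes a formula of size polynomial in $V$, with bounded degree and boundedly many variables.

**Plans.** By Theorem 3(a), it suffices to consider each $K\le4^{n^*-1}$. With $c_0=\alpha$ fixed, a profile is a vector $\xi\in\mathbb R^{2K-1}$. By Lemma 4, $\mu_a\le n^*$.

To express $\mu_a(h)\ge r$ for $r\le n^*$, introduce points $p_1<\dots<p_r$ of the base and times $0\le t_j<h(p_j)$. Introduce also a position $x^k(u)$ for every peak $k$ and every time $u$ in the list $0,m_1,\dots,m_{K-1},t_1,\dots,t_r$. Require that:

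- $x^k(0)$ is the initial position of intruder $a$;
- $x^k(u')$ is reachable from $x^k(u)$ in time $u'-u$ whenever $u\le u'$;
- $x^k(u)=x^{k+1}(u)$ whenever $u\le m_k$;
- $x^k(t_j)=\gamma(p_j)$ whenever $p_j$ lies in peak $k$.

A plan with $r$ hits satisfies these conditions. Conversely, connect the positions at consecutive times, using the same path whenever the endpoints and times coincide, and stop after the last time. This gives a plan with at least $r$ hits.

On the relevant interval, $\gamma$ is piecewise affine with $O(n^*V)$ pieces. The formula therefore has polynomial size, and its number of variables depends only on $n^*$.

**Summation.** Eliminate the quantifiers separately for each $a$ and $r$. This leaves polynomially many polynomials in $\xi$. Decompose the space of profiles according to their signs, taking $\beta=c_K$ as the first coordinate. On each cell, $H=\sum_a\mu_a$ is constant and can be evaluated at the sample point. Then $W(\alpha,\beta)$ is the largest of these values over all $K$ and all cells whose projection contains $\beta$. ∎
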